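# The Price of Symmetry in Integer Programming Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solvers detect the symmetries of a mathematical program from the way it is written, and miss those that the formulation hides. We study how large a reformulation must be in order to display all of them. For programs with $n$ variables and polynomially many constraints we prove that: (a) every pure integer linear program with polynomially bounded integer coefficients and variable ranges has an exact linear reformulation, in the same variables and with $\exp(O(\sqrt n\log^2 n))$ constraints, whose formulation group is the whole solution group; and (b) some binary programs of this kind require size $\exp(\Omega(\sqrt n))$, even if auxiliary variables are added to the original ones and nonlinear operators are allowed. If we admit either arbitrary real coefficients, or continuous and unbounded variables, but not both, we obtain the upper bound $\exp(O(n^{2/3}\log^2 n))$. The reformulation averages the original constraints over cosets of point stabilizers.

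## 1 Introduction

The object of this paper is the Mixed-Integer Linear Program (MILP)

$$\left.\begin{array}{rrcl}\min\limits_{x\in\mathbb R^n} & \langle c,x\rangle&&\\ \forall j\le m & \langle a_j,x\rangle&\le& b_j\\ \forall i\in Z & x_i&\in&\mathbb Z,\end{array}\right\}\tag{1}$$

with $m\ge1$ and $Z\subseteq\{1,\dots,n\}$. Variable bounds are counted among the $m$ inequalities, and an equation counts as two. We write $\mathcal F(P)$ for the feasible set of a program $P$ and $\mathcal G(P)$ for its set of global optima.

Automatic symmetry handling starts from the *formulation group*, which consists of the variable permutations that leave the written problem unchanged. It is a subgroup of the *solution group*, which consists of those preserving $\mathcal G(P)$, and it may be a proper one. For instance, the binary solutions of $2x_1+2x_2+3x_3\le3$ are invariant under $S_3$, although the constraint only displays the transposition $(1,2)$.

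Liberti [14] observed that presolving and algebraic rewriting can enlarge the formulation group. He asked which exact reformulation has the largest group, and whether a given instance has a formulation whose group equals its solution group [14, Sect. 8.3]. We use the following notion of exactness.

**1.1 Definition**
*A program $Q$ is an exact reformulation of $P$ if its variables include those of $P$, and the projection of $\mathcal G(Q)$ on these variables is $\mathcal G(P)$.*

If size is disregarded, one can impose optimality as a constraint and then adjoin all images of all constraints under the solution group. This may multiply their number by $n!$. The substance of the question is therefore the size of the smallest symmetric formulation. Our answer involves two conditions on (1), in which $W\ge1$ is an integer.

- **(A)** The vectors $a_1,\dots,a_m$ lie in $\mathbb Z^n\cap[-W,W]^n$.
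- **(V)** All variables are integer, and $\mathcal F(P)\subseteq[-W,W]^n$.

Suppose that $P$ has an optimum, that $m$ and $W$ are polynomial in $n$, and that (A), whenever assumed, also covers $c$. We prove the following.

1. Under (A) and (V), there is an exact linear reformulation in the same variables, with $\exp(O(\sqrt n\log^2n))$ constraints, whose formulation group is the solution group (Thm. 6.1 and Cor. 6.2). Nothing is assumed about the group.
2. The exponent $1/2$ is optimal. There are binary programs with $O(n)$ constraints and coefficients in $\{0,\pm1\}$ for which every exact reformulation, linear or not, either has size $2^{\Omega(\sqrt n)}$ or displays only a subgroup of index $2^{\Omega(\sqrt n)}$ (Thm. 7.7).
3. Under just one of (A) and (V), $\exp(O(n^{2/3}\log^2n))$ constraints suffice (Thm. 6.1 and Cor. 6.2). This covers binary programs with arbitrary real coefficients, and MILPs with small integer matrices and unbounded variables.

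For integer programs with polynomially bounded data, the worst-case size of a fully symmetric formulation is thus $\exp(n^{1/2+o(1)})$. To our knowledge, no general upper bound subexponential in $n$ was known. Linearity of the original program is essential: with quadratic constraints the size can be $2^{\Omega(n)}$ (Cor. 7.8). These results concern the existence of formulations. The construction takes the group as input and does not compute it.

Sect. 2 fixes notation and Sect. 3 discusses earlier work. The reformulation is defined in Sect. 4. Sect. 5 contains the main estimates, from which the upper bounds follow in Sect. 6. The lower bound is proved in Sect. 7, and Sect. 8 lists what remains open.

## 2 Notation

We write $[n]=\{1,\dots,n\}$. A permutation $g\in S_n$ acts on column vectors by $(gx)_{g(i)}=x_i$, and is identified with the corresponding orthogonal matrix. $\mathrm{Alt}(\Omega)$ is the alternating group on $\Omega$, regarded as fixing all other points.

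For a nonempty set $C$ of permutations, $\mathbb E_C$ and $\Pr_C$ refer to a uniformly distributed $g\in C$. For a real function $f$, we let $f^+=\max(f,0)$ and $f^-=\max(-f,0)$.

Vectors carry the Euclidean norm. Matrices carry the inner product $\langle U,U'\rangle=\operatorname{tr}(U^\top U')$, its norm $\|\cdot\|_F$, and the operator norm $\|\cdot\|_{\rm op}$. The empty matrix has determinant 1.

## 3 Literature review

General accounts of symmetry in integer programming are given in [17, 19]. The work closest to ours falls into three categories: (a) symmetry detection; (b) the size of symmetric descriptions; (c) the sources of our techniques.

In category (a), Liberti [14] computes the formulation group of a nonlinear program from a coloured expression Directed Acyclic Graph (DAG). Geyer, Bulutoglu and Ryan [7] compute the full symmetry group of a linear program with equality constraints. This recovers the hidden symmetries of a continuous relaxation, whereas ours need only preserve its integer points. Averaging over a whole group is a standard device [4]. We average over cosets of point stabilizers, and bound the number of points that must be fixed.

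In category (b), Kaibel and Weltge [10] bound the number of inequalities needed to describe a set of integer points in its own space, with no symmetry requirement. Lower bounds for symmetric linear extended formulations go back to Yannakakis [23], and Kaibel, Pashkovich and Theis [9] proved that symmetry can have a superpolynomial cost there (see also [2]). These results concern formulations without integer auxiliary variables. Analogous questions for circuits and formulas are studied in [1, 20].

Liebeck [15] proved that a graph whose automorphism group is isomorphic to an alternating group has exponentially many vertices. Jaffke, de Oliveira Oliveira and Tiwary [8] consider groups that are only *induced* on a subset of the vertices, and obtain lower bounds that depend on degree and treewidth. Auxiliary variables put us in the latter setting, with no restriction on the graph.

As regards category (c), our square root has the same origin as the one in Lovett's bound on the communication complexity of low-rank matrices [16]. The geometric proof by Rothvoss [21] normalizes a factorization and amplifies a correlation of order $1/\sqrt n$ using random hyperplanes. Random hyperplanes destroy symmetry, and Lemma 5.2 is our substitute for them. Lemma 5.5 adapts a determinant argument of Woodruff and Yasuda [22] for online leverage scores of integer matrices.

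In Sect. 7 we use Knuth's balancing vectors [11], supports as in [1, 23], and a theorem of Babai [3]. The induction in Lemma 7.6 is modelled on the derivatives of FI-modules [5] and on Moore's filling procedure for simplicial groups [18].

## 4 Averaged constraints

### 4.1 Groups of a MILP

All permutations associated with a problem $P$ as in (1) are required to fix $Z$ setwise; for pure integer programs this is no restriction. Among them:

- the *formulation group* $G_P$ consists of those $g$ which fix $c$ and permute the pairs $(a_j,b_j)$;
- the *symmetry group* $G^s(P)$ consists of those $g$ with $g\mathcal F(P)=\mathcal F(P)$ and $\langle c,gx\rangle=\langle c,x\rangle$ on $\mathcal F(P)$;
- the *solution group* $G^*(P)$ consists of those $g$ with $g\mathcal G(P)=\mathcal G(P)$.

We have $G_P\le G^s(P)\le G^*(P)$ [14, 17].

### 4.2 Cells

Let $G\le S_n$ be any group.

**4.1 Definition**
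*A $k$-cell is a nonempty set of the form $C=\{g\in G\mid g(p_1)=i_1,\dots,g(p_l)=i_l\}$ with $0\le l\le k$. A child of $C$ is a nonempty set $\{g\in C\mid g(p)=i\}$, and a grandchild is a child of a child. For $a\in\mathbb R^n$ we put $a^C=\mathbb E_C\,ga$.*

To compute $a^C$, replace each entry of $a$ by the mean over its orbit under the pointwise stabilizer of $p_1,\dots,p_l$, and then apply any element of $C$. Each new coefficient is thus a mean of at most $n$ old ones.

The *averaged system of level $k$* is

$$\forall j\le m,\ \forall\ k\text{-cells } C\qquad \langle a_j^C,x\rangle\le b_j.\tag{2}$$

**4.2 Lemma**
*System (2) has at most $m(n+1)^{2k}$ inequalities, and $G$ permutes them. It is satisfied by every $x$ whose whole $G$-orbit satisfies the inequalities of (1).*

*Proof.* There are at most $\sum_{l\le k}n^{2l}\le(n+1)^{2k}$ cells to consider. For $h\in G$, the set $hC$ is a $k$-cell and $ha^C=a^{hC}$. The last claim follows from $\langle a_j^C,x\rangle=\mathbb E_C\langle a_j,g^{-1}x\rangle$. □

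## 5 Finding a violated average

Suppose that every point in the orbit of $x$ violates one of the $m$ inequalities. Then a single inequality is violated by at least a fraction $1/m$ of the orbit. We must deduce that $x$ violates (2) for a small $k$. Accordingly, throughout this section

$$f(g)=\langle gy,z\rangle-b\qquad(g\in G),\tag{3}$$

where $y,z\in\mathbb R^n$ and $b\in\mathbb R$. Given that $f$ is positive on a noticeable fraction of $G$, we look for a cell, defined by few conditions, on which its mean is positive.

### 5.1 Cells in isotropic position

Let $C$ be a cell as in Defn. 4.1, and let $H$ be the pointwise stabilizer of $i_1,\dots,i_l$ in $G$. Then $C=Hg$ for each $g\in C$. Let $\Sigma$ be the covariance matrix of $gy$ on $C$, let $V$ be its range, and let $r=\dim V$. We write $I_V$ for the orthogonal projector on $V$, and define

$$\xi(g)=\Sigma^{-1/2}(gy-y^C)\in V\subseteq\mathbb R^n\qquad(g\in C),$$

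the inverse being taken on $V$. Thus $\mathbb E_C\,\xi=0$ and $\mathbb E_C\,\xi\xi^\top=I_V$.

**5.1 Lemma**
*(a) For $h\in H$ and $g\in C$, we have $\xi(hg)=h\xi(g)$ and $\|\xi(g)\|^2=r$.*
*(b) The coordinate $\xi_i$ is constant on each child $\{g\in C\mid g(p)=i\}$.*
*(c) On $C$, every function of the form (3) equals $\mu+\langle v,\xi\rangle$, where $\mu=\mathbb E_Cf$ and $v=\mathbb E_C[f\xi]\in V$. Unless it vanishes identically on $C$, it satisfies $\Pr_C[f\ne0]\ge1/(n+1)$.*

*Proof.* The distribution of $gy$ is $H$-invariant, so $H$ fixes $y^C$ and commutes with $\Sigma^{-1/2}$. This gives $\xi(hg)=h\xi(g)$. Hence $\|\xi\|^2$ is constant on $C$, and its mean is $r$.

If $g,g'\in C$ both map $p$ to $i$, then $g'g^{-1}\in H$ fixes $i$, which proves (b).

The expression in (c) holds because $f$ is an affine function of $\xi$. By Cauchy–Schwarz, $f^2\le(1+r)(\mu^2+\|v\|^2)=(1+r)\mathbb E_Cf^2$ everywhere on $C$. Therefore $\mathbb E_Cf^2\le(1+r)\Pr_C[f\neq0]\,\mathbb E_Cf^2$. □

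The next lemma converts a correlation with $\xi$ into an increase of the mean, at the cost of one condition.

**5.2 Lemma**
*For every function $u:C\to\mathbb R$ there is a child $C'$ of $C$ with*
$$\mathbb E_{C'}u\ \ge\ \mathbb E_Cu+\frac{\|\mathbb E_C[u\xi]\|}{\sqrt n}.$$

*Proof.* We may assume $\mathbb E_Cu=0$. Let $v=\mathbb E_C[u\xi]$, and let $\theta$ be the largest mean of $u$ on a child. For fixed $i$, the children $\{g\in C\mid g(p)=i\}$ partition $C$. So $\theta\ge0$, which settles the case $v=0$.

Otherwise, put $\gamma=\sqrt r\,v/\|v\|$ and $w_i=(\gamma_i+\xi_i)^2$. By Lemma 5.1(b), $w_i$ is a nonnegative constant on each part of the $i$-th partition. It follows that

$$\mathbb E_C[uw_i]\le\theta\,\mathbb E_Cw_i.$$

By Lemma 5.1(a), $\sum_iw_i=2r+2\langle\gamma,\xi\rangle$. Summing over $i\le n$ gives $2\sqrt r\,\|v\|\le2r\theta$, and $r\le n$. □

### 5.2 Violations with a margin

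**5.3 Proposition**
*Let $f$ be as in (3), with $\Pr_G[f\ge1]\ge1/m$ and $\max f-\min f\le R$, where $R\ge1$. Then $\mathbb E_Cf>0$ for some $k$-cell $C$, where $k=\lfloor\sqrt n\ln(mR)\rfloor+1$.*

*Proof.* Let $\chi$ be the indicator of $f\ge1$ and let $\eta=2/\sqrt n$. For a cell $C$, write $\rho_C=\mathbb E_C\chi$ and $\Delta_C=1-\mathbb E_Cf$.

Suppose that $\rho_C>0$ and $\mathbb E_Cf\le0$. Put $s=\mathbb E_C[f\xi]/\Delta_C$ and $t=\mathbb E_C[\chi\xi]/\rho_C$. By Lemma 5.1(c),

$$\langle s,t\rangle=\frac{\mathbb E_C[\chi\cdot(f-\mathbb E_Cf)]}{\rho_C\Delta_C}\ge1.$$

Now consider

$$u=\frac{\chi}{\rho_C}-(1+\eta)\frac{1-f}{\Delta_C}.$$

Its mean on $C$ is $-\eta$, and

$$\|\mathbb E_C[u\xi]\|^2=\|t+(1+\eta)s\|^2\ge4(1+\eta)\langle s,t\rangle\ge4.$$

Lemma 5.2 gives a child $C'$ with $\mathbb E_{C'}u\ge0$. Hence either $\mathbb E_{C'}f>0$, or else $\Delta_{C'}\ge1$ and

$$\rho_{C'}/\Delta_{C'}\ge(1+\eta)\,\rho_C/\Delta_C.$$

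We iterate this step from $C_0=G$, stopping at the first cell with positive mean. Since $\max f\ge1$, we have $\Delta_G\le R$. Also, $1+\eta\ge e^{1/\sqrt n}$. If none of $C_0,\dots,C_k$ had positive mean, we would obtain the contradiction

$$1\ge\frac{\rho_{C_k}}{\Delta_{C_k}}\ge\frac{e^{k/\sqrt n}}{mR}>1.\qquad\square$$

### 5.3 Violations without a margin

With large coefficients or continuous variables, the positive values of $f$ may be negligible compared to its range, and Prop. 5.3 says nothing. We use a second measure of progress, which does not depend on $z$ or $b$.

For cells $C'\subseteq C$, let $\xi$ be the vector attached to $C$ and let $S=\mathbb E_{C'}\,\xi\xi^\top$. The *distortion* from $C$ to $C'$ is

$$d(C,C')=\|S^{1/2}-I_V\|_F^2=2(r-\operatorname{tr}S^{1/2}).\tag{4}$$

The second equality holds because $\operatorname{tr}S=r$. We show first that small distortion rules out heavy tails, and then that large distortion can only occur a limited number of times.

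**5.4 Lemma**
*Let $D\ge1$. If $d(C,C')\le D$ for all grandchildren $C'$ of $C$, then $\mathbb E_C|\langle v,\xi\rangle|\ge(17D)^{-1/2}$ for every unit vector $v\in V$.*

*Proof.* Let $\mathcal U$ be the space of symmetric $n\times n$ matrices with trace zero and range in $V$. Define

$$T(U)=\mathbb E_C[(\xi^\top U\xi)\,\xi\xi^\top].$$

Since $\operatorname{tr}T(U)=r\operatorname{tr}U$, the map $T$ sends $\mathcal U$ to itself. It is self-adjoint, satisfies $\langle U,T(U)\rangle=\mathbb E_C(\xi^\top U\xi)^2$, and commutes with conjugation by $H$. Let $\Lambda$ be its largest eigenvalue, or 0 if $\mathcal U=\{0\}$. We claim that $\Lambda\le16D$, and may assume $\Lambda\ge2D$.

Choose $i,j$ such that the functional $U'\mapsto U'_{ij}$ is nonzero on the $\Lambda$-eigenspace. Let $U$ be the element of that eigenspace which represents the functional, rescaled to $\|U\|_F=1$. Every $h\in H$ fixing $i$ and $j$ preserves both the eigenspace and the functional, so $hUh^\top=U$. By Lemma 5.1(a), the function $q=\xi^\top U\xi$ is therefore constant on each grandchild $C'=\{g\in C\mid g(p)=i,\ g(p')=j\}$. These grandchildren partition $C$.

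For such a $C'$, write $N=S^{1/2}-I_V$, so that $\|N\|_F^2\le D$. As $U$ has trace zero, the value of $q$ on $C'$ is

$$\langle U,S\rangle=\langle U,S-I_V\rangle=\langle U,2N+N^2\rangle.$$

Consequently $\max|q|\le2\sqrt D+D\|U\|_{\rm op}$. On the other hand, $\Lambda U=\mathbb E_C[q\,\xi\xi^\top]$ gives

$$\|U\|_{\rm op}\le\max|q|/\Lambda\le\max|q|/(2D).$$

Thus $\max|q|\le4\sqrt D$ and $\Lambda=\mathbb E_Cq^2\le16D$, as claimed.

Now let $v\in V$ be a unit vector and $u=\langle v,\xi\rangle$. The matrix $U_v=vv^\top-I_V/r$ lies in $\mathcal U$, has $\|U_v\|_F\le1$, and satisfies $\xi^\top U_v\xi=u^2-1$. Hence $\mathbb E_Cu^4\le1+\Lambda\le17D$. The result follows from Hölder's inequality $1=\mathbb E_Cu^2\le(\mathbb E_C|u|)^{2/3}(\mathbb E_Cu^4)^{1/3}$. □

**5.5 Lemma**
*If $y\in\mathbb Z^n\cap[-W,W]^n$, then every chain of cells $C_0\supseteq\dots\supseteq C_T$ satisfies*
$$\sum_{t<T}d(C_t,C_{t+1})\le6n\ln(2nW).$$

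*Proof.* Distortions are nonnegative, so we may extend the chain and assume that $C_T$ is a singleton $\{g_T\}$. Let $\Sigma_t,V_t,r_t$ refer to $C_t$. The spaces $V_0\supseteq\dots\supseteq V_T=\{0\}$ are spanned by integer vectors. So the lattice $V_0\cap\mathbb Z^n$ has a basis whose first $r_t$ vectors, for each $t$, form a basis of $V_t\cap\mathbb Z^n$. Let $B_t$ be the matrix with these $r_t$ columns.

For $g\in C_t$, write $gy-g_Ty=B_t\zeta(g)$ with $\zeta(g)\in\mathbb Z^{r_t}$. The covariance $M_t$ of $\zeta$ on $C_t$ is positive definite, and $\Sigma_t=B_tM_tB_t^\top$. Let $N_t$ be the trailing principal submatrix of $M_t$ of order $q_t=r_t-r_{t+1}$.

Consider the step from $C_t$ to $C_{t+1}$. The matrix $S$ in (4) dominates, in the semidefinite order, the covariance $\Sigma_t^{-1/2}\Sigma_{t+1}\Sigma_t^{-1/2}$. The latter has $r_{t+1}$ nonzero eigenvalues $\lambda_i$, which are those of $\operatorname{diag}(M_{t+1},0)M_t^{-1}$. Jacobi's formula for the minors of an inverse gives

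$$\prod_i\lambda_i=\frac{\det M_{t+1}\,\det N_t}{\det M_t}.$$

Since $\operatorname{tr}S^{1/2}\ge\sum_i\sqrt{\lambda_i}\ge r_{t+1}+\frac12\sum_i\ln\lambda_i$, we get

$$d(C_t,C_{t+1})\le2q_t+\ln\det M_t-\ln\det M_{t+1}-\ln\det N_t.\tag{5}$$

We next bound $\det N_t$ from below when $q=q_t\ge1$. Let $\omega$ consist of the last $q$ coordinates of $\zeta$, and let $\omega_0,\dots,\omega_q$ be independent samples of $\omega$ on $C_t$. Let $Y$ be the square matrix with columns $(1,\omega_l)$. Expanding the determinant shows that $\mathbb E(\det Y)^2$ is $(q+1)!$ times the determinant of the second moment matrix of $(1,\omega)$. In other words,

$$\mathbb E(\det Y)^2=(q+1)!\,\det N_t.$$

For $1\le l\le q$, the points $\omega_0,\dots,\omega_{l-1}$ lie in an affine hyperplane of $\mathbb R^q$. The equation of this hyperplane, evaluated at $\omega(g)$, has the form (3). It does not vanish identically on $C_t$, because $N_t$ is positive definite. By Lemma 5.1(c), $\omega_l$ avoids the hyperplane with probability at least $1/(n+1)$. Hence $\det Y$ is a nonzero integer with probability at least $(n+1)^{-q}$. As $(q+1)!\le(n+1)^q$, we obtain $\det N_t\ge(n+1)^{-2q_t}$, which also holds when $q_t=0$.

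Finally, the product of the nonzero eigenvalues of $\Sigma_0$ is $\det M_0\det(B_0^\top B_0)\ge\det M_0$, and each of them is at most $\|y\|^2\le nW^2$. Summing (5), with $\sum_tq_t\le n$, bounds the total distortion by

$$n\big(2+\ln(nW^2)+2\ln(n+1)\big)\le6n\ln(2nW).\qquad\square$$

**5.6 Proposition**
*Let $f$ be as in (3), with $\Pr_G[f>0]\ge1/m$. Suppose that at least one of $y,z$ lies in $\mathbb Z^n\cap[-W,W]^n$. Then $\mathbb E_Cf>0$ for some $k$-cell $C$, where*
$$k=\big\lfloor22\,n^{2/3}(\ln2m)^{2/3}(\ln2nW)^{1/3}\big\rfloor.$$

*Proof.* Inversion maps $k$-cells to $k$-cells and exchanges the roles of $y$ and $z$. So we may assume that $y$ is the integer vector. Put

$$\ell=\ln2m,\qquad L=\ln2nW,\qquad D=(\sqrt n\,L/\ell)^{2/3},\qquad K=\ell\sqrt{nD}=nL/D.$$

Then $k=\lfloor22K\rfloor$. If $D<1$, we have $k\ge n$, and any singleton $\{g\}$ with $f(g)>0$ will do.

Assume $D\ge1$. Let $\chi$ be the indicator of $f>0$ and $\rho_C=\mathbb E_C\chi$. Starting from $C=G$, and as long as $\mu=\mathbb E_Cf\le0$, we perform one of the following steps. Neither of them decreases $\rho_C$.

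1. *Some grandchild $C'=\{g\in C\mid g(p)=i,\ g(p')=j\}$ has distortion greater than $D$.* The distinct sets $hC'$, for $h\in H$, are the classes of $C$ according to the pair $(g(p),g(p'))$. By Lemma 5.1(a) they all have the same distortion. One of them has density at least $\rho_C$, and we move to it.

2. *No grandchild has distortion greater than $D$.* Since $\rho_C>0$ and $\mu\le0$, the function $f$ is not constant on $C$. Write $f-\mu=\sigma\langle v,\xi\rangle$ with $\sigma>0$ and $v\in V$ a unit vector. Then
$$\mathbb E_C[\chi\cdot(f-\mu)]=(1-\rho_C)\mathbb E_Cf^++\rho_C\mathbb E_Cf^-\ge\rho_C\,\mathbb E_C(f-\mu)^-=\tfrac12\rho_C\,\sigma\,\mathbb E_C|\langle v,\xi\rangle|.$$
By Lemma 5.4, $\|\mathbb E_C[\chi\xi]\|\ge\rho_C/(9\sqrt D)$. By Lemma 5.2, we can move to a child of density at least $\rho_C\big(1+1/(9\sqrt{nD})\big)$.

By Lemma 5.5, there are at most $6nL/D=6K$ steps of the first kind, and each adds two conditions. A step of the second kind adds one condition and increases $\ln\rho_C$ by at least $1/(10\sqrt{nD})$, so there are at most $10K$ of these. The process therefore stops at a cell with positive mean, defined by at most $22K$ conditions. □

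## 6 Symmetric reformulations

**6.1 Theorem**
*Let $P$ be a MILP (1) satisfying at least one of (A) and (V), and let*
$$k=\begin{cases}\lfloor\sqrt n\,\ln(2mnW^2)\rfloor+1&\text{if both hold,}\\[2pt]\lfloor22\,n^{2/3}(\ln2m)^{2/3}(\ln2nW)^{1/3}\rfloor&\text{otherwise.}\end{cases}$$
*Then there is a MILP $Q$, with the same variables and integrality conditions and at most $m(n+1)^{2k}+2n$ inequalities, such that $\mathcal F(Q)=\mathcal F(P)$, the two objectives agree on this set, and $G_Q=G^s(P)$.*

*Proof.* Let $G=G^s(P)$. If both conditions hold, first round each $b_j$ down to an integer, which does not change $\mathcal F(P)$. Let $Q$ have objective vector $c^G$ and constraints (2). If (V) holds, adjoin the bounds $-W\le x_i\le W$. By Lemma 4.2, $G\le G_Q$ and $\mathcal F(P)\subseteq\mathcal F(Q)$. For $x\in\mathcal F(P)$, we have $\langle c^G,x\rangle=\mathbb E_G\langle c,g^{-1}x\rangle=\langle c,x\rangle$.

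Suppose that $x\in\mathcal F(Q)\smallsetminus\mathcal F(P)$. For each $g\in G$, the point $g^{-1}x$ satisfies the integrality conditions and is infeasible in $P$, so it violates an inequality of $P$. Hence, for some $j$, the function

$$f(g)=\langle ga_j,x\rangle-b_j$$

is positive on at least a fraction $1/m$ of $G$.

If both conditions hold, then $f$ is integer valued and $\max f-\min f\le2nW^2$, so Prop. 5.3 applies. Otherwise one of $a_j,x$ lies in $\mathbb Z^n\cap[-W,W]^n$, so Prop. 5.6 applies. In either case there is a $k$-cell $C$ with $\langle a_j^C,x\rangle-b_j=\mathbb E_Cf>0$, contrary to $x\in\mathcal F(Q)$.

Thus $\mathcal F(Q)=\mathcal F(P)$. It follows that $G\le G_Q\le G^s(Q)=G^s(P)=G$. □

**6.2 Corollary**
*Let $P$ be a MILP (1) with $\mathcal G(P)\ne\emptyset$. Suppose that at least one of (A) and (V) holds, where (A) is also required of $c$. Define $k$ as in Thm. 6.1, with $m+1$ in place of $m$. Then $P$ has an exact linear reformulation $Q$, in the same variables and with at most $(m+1)(n+1)^{2k}+2n$ inequalities, such that $G_Q=G^*(P)$.*

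*Proof.* Let $P'$ be $P$ with the extra constraint that $\langle c,x\rangle$ be at most the optimal value. Then $\mathcal F(P')=\mathcal G(P)$, and the objective is constant on this set. Hence $G^s(P')=G^*(P)$, and we apply Thm. 6.1 to $P'$. □

## 7 A lower bound for the parity problem

A general exact reformulation may have auxiliary variables, and its formulation group may contain permutations that move only these. We handle all such reformulations at once through their graphs.

**7.1 Definition**
*A detection graph for $P$ is a coloured digraph $X$ such that: (a) the variables of $P$ are vertices of $X$ and form a union of colour classes; (b) every automorphism of $X$ induces an element of $G^*(P)$ on these vertices. We denote the induced group by $G_X$.*

Let $Q$ be any exact reformulation of $P$, with any operators and any continuous or integer auxiliary variables. Its formulation group $G_Q$ is the group induced on its variables by the automorphisms of its coloured expression DAG [14, Sect. 6]. Refine the colours so as to separate the original variables from all other vertices. Since $G_Q$ preserves $\mathcal G(Q)$, the result is a detection graph $X$ for $P$. Here $G_X$ consists of the permutations of the original variables that extend to elements of $G_Q$. We measure the size of $Q$ by the number of vertices of this DAG.

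### 7.1 The instance

Let $\nu$ be a positive multiple of 4. For every $J\subseteq[\nu]$ with one or two elements, take two binary variables $x_{J,+}$ and $x_{J,-}$. Thus $n=\nu(\nu+1)$. We abbreviate $x_{J,+}-x_{J,-}$ by $y_J$. For $0\le l\le\nu$, let $w^l\in\{\pm1\}^\nu$ have its first $l$ entries equal to $-1$ and the others equal to $1$. The program $P_\nu$ has objective zero and constraints

$$\left.\begin{array}{rrcl}\forall J& x_{J,+}+x_{J,-}&=&1\\ \forall i<j,\ \sigma,\tau\in\{\pm1\}&\sigma y_{\{i\}}+\tau y_{\{j\}}+\sigma\tau y_{\{i,j\}}&\ge&-1\\ \forall\text{ odd }l<\nu&\sum_{i<j}w^l_iw^l_j\,y_{\{i,j\}}&\ge&2-\nu/2.\end{array}\right\}\tag{6}$$

It has $O(n)$ constraints and satisfies (A) and (V) with $W=1$.

**7.2 Lemma**
*The feasible points of $P_\nu$ are given by $y_J=\prod_{i\in J}s_i$, where $s\in\{\pm1\}^\nu$ and $\prod_{i\le\nu}s_i=1$.*

*Proof.* The first two families in (6) say that $s_i=y_{\{i\}}\in\{\pm1\}$ and $y_{\{i,j\}}=s_is_j$. The third then reads $\langle w^l,s\rangle^2\ge4$. As $\langle w^l,s\rangle$ is even, this means $\langle w^l,s\rangle\ne0$.

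As $l$ goes from $0$ to $\nu$, the number $\langle w^l,s\rangle$ moves in steps of $\pm2$ from an even value to its negative, so it vanishes for some $l$. Whenever it vanishes, $s$ and $w^l$ differ in $\nu/2$ places, which is an even number. In that case $\prod_is_i=(-1)^l$. Thus it vanishes for an odd $l$ if and only if $\prod_is_i=-1$. □

For $T\subseteq[\nu]$, let $\varphi_T$ exchange $x_{J,+}$ and $x_{J,-}$ whenever $|J\cap T|$ is odd. This changes the signs of the $s_i$ with $i\in T$. The $\varphi_T$ with $|T|$ even, together with the permutations of the index set $[\nu]$, generate a group $G_0\cong(C_2)^{\nu-1}\rtimes S_\nu$. By Lemma 7.2,

$$G_0\le G^*(P_\nu),\qquad\forall i\le\nu\quad\varphi_{\{i\}}\notin G^*(P_\nu).\tag{7}$$

We shall show that a small graph which displays a large part of $G_0$ must also display some $\varphi_{\{i\}}$.

### 7.2 Supports

We use two known results. The first is a special case of [6, Thm. 5.2A]. The second is Babai's Unaffected Stabilizer Theorem [3, Thm. 1.3.1(a)], whose proof relies on the classification of finite simple groups.

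**7.3 Theorem** ([6])
*Let $|\Omega|$ be sufficiently large and $1\le\kappa\le|\Omega|/4$. Every subgroup of $\mathrm{Alt}(\Omega)$ of index less than $\binom{|\Omega|}{\kappa}$ fixes setwise some $\Delta\subseteq\Omega$ with $|\Delta|<\kappa$, and contains $\mathrm{Alt}(\Omega\smallsetminus\Delta)$.*

**7.4 Theorem** ([3])
*Let $\Gamma$ be a permutation group on $N$ points, and let $\psi:\Gamma\to\mathrm{Alt}(\Omega)$ be a surjective homomorphism, where $|\Omega|>\max\{8,2+\log_2N\}$. Let $U$ be the set of points whose stabilizers are mapped onto $\mathrm{Alt}(\Omega)$. Then the pointwise stabilizer of $U$ is also mapped onto $\mathrm{Alt}(\Omega)$.*

Until the end of the proof of Thm. 7.7, we assume that $\nu$ is large and that $X$ is a detection graph for $P_\nu$, with $N$ vertices, such that

$$N\le2^{\nu/4},\qquad|G^*(P_\nu):G_X|\le2^{\nu/4}.\tag{8}$$

Put $\kappa=\lceil\nu/10\rceil$. If $|\Omega|\ge\nu-\kappa$, then $|\Omega|\ge8\kappa$ and $\binom{|\Omega|}\kappa\ge8^\kappa>2^{\nu/4}$. So Thm. 7.3 applies to all subgroups of $\mathrm{Alt}(\Omega)$ of index at most $2^{\nu/4}$.

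The group $G_1=G_X\cap G_0$ has index at most $2^{\nu/4}$ in $G_0$. Its image in $S_\nu$ therefore contains $\mathrm{Alt}(R')$ for some $R'\subseteq[\nu]$ with $|R'|>\nu-\kappa$.

Consider the sets $T\subseteq R'$ with $\varphi_T\in G_1$. They form an $\mathrm{Alt}(R')$-invariant group under symmetric difference, of order at least $2^{|R'|-1-\nu/4}>2$. So one of them is neither $\emptyset$ nor $R'$. It differs in exactly two elements from its image under a suitable 3-cycle. By double transitivity,

$$\forall i\ne j\in R'\qquad\varphi_{\{i,j\}}\in G_1.\tag{9}$$

Fix $o\in R'$, and put $R=R'\smallsetminus\{o\}$ and $\varphi=\varphi_{\{o\}}$. Let $\Gamma$ be the group of automorphisms of $X$ that induce an element of $G_0$ whose image in $S_\nu$ lies in $\mathrm{Alt}(R)$. Taking this image defines a surjection $\psi:\Gamma\to\mathrm{Alt}(R)$. The action of $\Gamma$ on the variables commutes with $\varphi$, because $\mathrm{Alt}(R)$ fixes $o$.

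For a vertex $v$ with stabilizer $\Gamma_v$, the group $\psi(\Gamma_v)$ has index at most $N$ in $\mathrm{Alt}(R)$. The *support* $\operatorname{supp}(v)\subseteq R$ is the set $\Delta$ that Thm. 7.3 gives for this group. It has fewer than $\kappa$ elements, and its complement in $R$ is the unique orbit of $\psi(\Gamma_v)$ with more than $|R|/2$ elements. Hence it is well defined, and

$$\operatorname{supp}(\gamma v)=\psi(\gamma)\operatorname{supp}(v)\qquad(\gamma\in\Gamma).$$

For $v=x_{J,\pm}$, the group $\psi(\Gamma_v)$ has index at most 2 in the setwise stabilizer of $J\cap R$. It therefore contains $\mathrm{Alt}(R\smallsetminus J)$, so $\operatorname{supp}(x_{J,\pm})=J\cap R$.

### 7.3 Extending local automorphisms

For $A\subseteq R$, let $X_A$ be the subgraph induced by the vertices whose support is contained in $A$. Thus $X_R=X$. We write $A+t$ for $A\cup\{t\}$ and $A-j$ for $A\smallsetminus\{j\}$.

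Let $L(A)$ be the group of automorphisms of $X_A$ that preserve the support of every vertex, and act on the variables in $X_A$ either as the identity or as $\varphi$. Which of the two holds is determined by the image of $x_{\{o\},+}$, a vertex of every $X_A$. Restriction maps $L(A)$ into $L(A')$ for $A'\subseteq A$.

For $I\subseteq A$, let $L_I(A)$ be the subgroup of $L(A)$ that fixes every vertex whose support does not contain $I$. Thus $L_\emptyset(A)=L(A)$, and $L_I(A)$ is trivial when $|I|\ge\kappa$.

**7.5 Lemma**
*Let $I\subseteq A\subseteq R$ with $|A|\le4\kappa$, and let $j\in A\smallsetminus I$ and $t\in R\smallsetminus A$. For each $\alpha\in L_I(A)$ there is $\beta\in L_I(A-j+t)$ that agrees with $\alpha$ on $X_{A-j}$.*

*Proof.* Let $\Omega=R\smallsetminus(A-j)$. For large $\nu$ we have $|\Omega|\ge\nu-5\kappa>\max\{8,2+\log_2N\}$. Apply Thm. 7.4 to the group $\psi^{-1}(\mathrm{Alt}(\Omega))$. By the definition of support, all vertices of $X_{A-j}$ belong to $U$. So some $\tau\in\Gamma$ fixes $X_{A-j}$ pointwise, while $\psi(\tau)$ fixes $A-j$ pointwise and maps $j$ to $t$.

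This $\tau$ maps $X_A$ isomorphically onto $X_{A-j+t}$, relabels supports by $\psi(\tau)$, and commutes with $\varphi$ on the variables. Hence $\beta=\tau\alpha\tau^{-1}$ has the required properties. □

**7.6 Lemma**
*Let $I\subseteq A\subseteq R$ with $|A|+|I|\ge4\kappa$, and let $t\in R\smallsetminus A$. Then every $\alpha\in L_I(A)$ extends to an element of $L_I(A+t)$.*

*Proof.* We use induction on $|A|$, for all $I$ and $t$ simultaneously. If $|I|\ge\kappa$, then $\alpha$ is the identity and extends trivially. This includes all cases with $|A|\le3\kappa$.

Suppose $|I|<\kappa$, so that $|A\smallsetminus I|>2\kappa$. Choose distinct $j_1,\dots,j_{2\kappa}\in A\smallsetminus I$ and put $A_l=A-j_l+t$. We shall construct $\beta_l\in L_I(A_l)$, for $l\le2\kappa$, which agree with $\alpha$ and with one another wherever their domains overlap.

Assume that $\beta_1,\dots,\beta_{l-1}$ have been constructed. There is some $\beta\in L_I(A_l)$ agreeing with $\alpha$ on $X_{A-j_l}$. If $|A|+|I|=4\kappa$, this is Lemma 7.5. Otherwise it is the induction hypothesis, applied to the restriction of $\alpha$ to $X_{A-j_l}$.

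We now correct $\beta$ against $\beta_1,\dots,\beta_{l-1}$ in turn. Suppose that it already agrees with $\beta_1,\dots,\beta_{h-1}$, where $h<l$. Put

$$A'=A_l\cap A_h,\qquad I'=I\cup\{t,j_1,\dots,j_{h-1}\}\subseteq A',$$

and let $\varepsilon=\beta^{-1}\beta_h$ on $X_{A'}$. Then $\varepsilon$ fixes a vertex $v$ in each of the following cases:

- $\operatorname{supp}(v)$ does not contain $I$, since both maps fix $v$;
- $t\notin\operatorname{supp}(v)$, since both maps agree with $\alpha$ at $v$;
- $j_{h'}\notin\operatorname{supp}(v)$ for some $h'<h$, since both maps agree with $\beta_{h'}$ at $v$.

Hence $\varepsilon\in L_{I'}(A')$. We have $|A'|=|A|-1$ and $|I'|\ge|I|+1$. By induction, $\varepsilon$ extends to some $\tilde\varepsilon\in L_{I'}(A'+j_h)=L_{I'}(A_l)$.

The map $\beta\tilde\varepsilon\in L_I(A_l)$ agrees with $\beta_h$. It still agrees with $\alpha,\beta_1,\dots,\beta_{h-1}$, because $\tilde\varepsilon$ fixes all vertices whose support misses one of $t,j_1,\dots,j_{h-1}$. We replace $\beta$ by $\beta\tilde\varepsilon$ and continue. After $l-1$ corrections we obtain $\beta_l$.

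The supports of any two vertices of $X_{A+t}$ have fewer than $2\kappa$ elements in total, so the two vertices lie in a common $X_{A_l}$. The $\beta_l$ therefore combine into one map on $X_{A+t}$. This map permutes the vertices with each given support, and preserves colours, arcs and non-arcs.

All the $\beta_l$ agree at $x_{\{o\},+}$, so the combined map acts on the variables as the identity or as $\varphi$. It thus belongs to $L_I(A+t)$, and it extends $\alpha$. □

**7.7 Theorem**
*Let $\nu$ be a sufficiently large multiple of 4. Every detection graph $X$ for $P_\nu$ has more than $2^{\nu/4}$ vertices or satisfies $|G^*(P_\nu):G_X|>2^{\nu/4}$. In particular, let $Q$ be an exact reformulation of $P_\nu$ such that every element of $G^*(P_\nu)$ extends to an element of $G_Q$. Then $Q$ has size greater than $2^{(\sqrt n-1)/4}$.*

*Proof.* Suppose that (8) holds. Choose $A\subseteq R$ with $|A|=4\kappa$, and $t\in R\smallsetminus A$. By (9), some $\gamma\in\Gamma$ induces $\varphi_{\{o,t\}}$. Since $\psi(\gamma)$ is the identity, $\gamma$ preserves supports. No variable of $X_A$ involves the index $t$, so $\gamma$ restricts to an element of $L(A)$ acting as $\varphi$.

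Repeated use of Lemma 7.6, with $I=\emptyset$, extends this restriction to an element of $L(R)$. That element is an automorphism of $X$ inducing $\varphi$, which contradicts (7). The last statement follows because $\nu>\sqrt n-1$. □

**7.8 Corollary**
*For infinitely many $n$ there is a binary program with $n$ variables and $O(n)$ linear and quadratic constraints, with left-hand side coefficients bounded by a constant, such that every detection graph displaying its whole solution group has more than $2^{n/8}$ vertices.*

*Proof.* Keep only the $n=2\nu$ variables $x_{\{i\},\pm}$ and their equations in (6). Impose $(\sum_iw^l_iy_{\{i\}})^2\ge4$ for all odd $l<\nu$. By the proof of Lemma 7.2, (7) holds for this program. The proof of Thm. 7.7 applies unchanged, since it does not need the variables indexed by pairs. □

## 8 Conclusion

For integer linear programs with polynomially bounded data, making the formulation group equal to the solution group costs $\exp(n^{1/2+o(1)})$ in the worst case. The upper bound is reached by averaging constraints in the original space, and neither auxiliary variables nor nonlinear operators improve the exponent. In particular, no reformulation of polynomial size can always bring the formulation group within polynomial index of the solution group. This limits what the automatic search for symmetric reformulations proposed in [14] can achieve (see [12, 13] for the wider programme of automatic reformulation).

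Three questions remain open. Our upper and lower bounds differ by a factor $O(\log^2n)$ in the exponent. When only one of (A) and (V) holds, we do not know whether $2/3$ can be lowered to $1/2$. When neither holds, as for a MILP with continuous variables and arbitrary real coefficients, we have no subexponential upper bound. A version of Prop. 5.6 with about $\sqrt n$ conditions, valid for arbitrary real $y$ and $z$, would answer the last two questions.
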